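\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,microtype,tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\astar}{A$^*$}
\newcommand{\Open}{\ensuremath{\mathrm{OPEN}}}
\newcommand{\FIFO}{\ensuremath{\mathrm{FIFO}}}
\newcommand{\LIFO}{\ensuremath{\mathrm{LIFO}}}
\newcommand{\LowH}[1]{\ensuremath{[h,#1]}}
\newcommand{\HLine}{\ensuremath{[h,\mathrm{LINE}]}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sol}{\mathcal S_n}
\newcommand{\Ex}{\mathcal E_n}
\newcommand{\Cinf}{\mathcal C_\infty}
\newcommand{\pd}{\vec p_c}
\DeclareMathOperator{\area}{area}

\title{A Phase Transition for A* Tie-Breaking\\ on Four-Neighbor Grids with Random Obstacles}
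\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze A* with Manhattan distance on the unbounded four-neighbor grid, with cells blocked independently at a fixed positive density at which the free cells percolate. The goal is uniformly random at distance $n$, and we condition on solvability. We determine the limit law of the ratio between the worst and the best expansion count over all tie-breakers. If the obstacle density is at least the oriented percolation threshold, numerically about $29.5\%$, the ratio tends to one. Below the threshold, it has order $n$ on an explicit event whose limiting probability is positive and approaches one as obstacles become sparse. On this event, all nine standard tie-breaking strategies expand $\Theta(n^2)$ states. So does every low-$h$ strategy that learns about the goal only through $h$. In contrast, low-$h$ followed by distance to the start--goal line expands $\Theta(n)$ states. At each such density, on either side of the threshold, this rule is within a bounded factor of the best tie-breaker for the instance. All bounds hold in probability as $n\to\infty$.
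\end{abstract}

\section{Introduction}\label{sec:introduction}

With a consistent heuristic, \astar{} \citep{hart1968} must expand every state whose value $f=g+h$ is below the optimal cost $C^*$. Tie-breaking decides how much of the final plateau $f=C^*$ it expands in addition. The usual advice is to prefer low $h$ and to settle the remaining ties by FIFO, LIFO, or random selection.

\citet{fukunaga2026} showed that no choice among nine standard strategies can be justified by dominance, since each can lose to each of the others by an arbitrary margin. Two low-$h$ strategies can differ by an unbounded factor even on grids with Manhattan distance. These instances are built for the purpose, and that paper asks for structural conditions that make the gaps bounded or unbounded. Behind this is a practical question. On an ordinary instance, does tie-breaking matter, and if so, which rule should be used?

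We answer this question for a common random model of grid pathfinding \citep{burns2010,sturtevant2012}. Each cell of the unbounded four-neighbor grid is free with a fixed probability $p<1$, large enough for the free cells to percolate. The heuristic is Manhattan distance, the goal is uniformly random at distance $n$, and the instance is conditioned to be solvable. We prove three results, all in probability as $n\to\infty$.

The first result is a phase transition (Theorem~\ref{thm:law}). We find the limit law of the ratio between the largest and the smallest expansion count that tie-breaking can produce. It changes at the critical probability $\pd\approx0.705$ of \emph{oriented} site percolation. For $p\leq\pd$, all tie-breakers agree up to a factor $1+o(1)$, including those that know the whole instance. For $p>\pd$, the ratio has order $n$ when the goal lies in a certain cone of directions and can be approached monotonically from far away. The limiting probability of this event tends to one as $p\to1$.

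The second result is that the standard strategies miss this factor of $n$ (Theorem~\ref{thm:lower}). On that event, all nine expand $\Theta(n^2)$ states. Low-$h$ expands exactly $n$ states on an empty grid, so an arbitrarily small obstacle density changes its order of growth. Moreover, the quadratic bound holds for low-$h$ followed by \emph{any} rule that learns about the goal only through heuristic values, whatever memory, randomness, and computation it uses.

The third result is that a simple rule recovers the factor (Theorem~\ref{thm:line}). Low-$h$ followed by distance to the start--goal line, a version of the cross-product rule of \citet{patel}, expands $\Theta(n)$ states on the same event. For every $p$ in our range, it is therefore within a bounded factor of the best tie-breaker for the instance. A linear count is also possible without being told the position of the goal, if the low-$h$ criterion is given up (Corollary~\ref{cor:blind}). Among strategies with that information, insisting on low $h$ thus costs a factor of order $n$.

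\section{Preliminaries and Previous Bounds}\label{sec:model}

\subsection{Search model}

Each cell of $\mathbb Z^2$ is free with probability $p$, independently. Moves between adjacent free cells cost one. Throughout, $p$ is fixed and $p_c<p<1$, where $p_c\approx0.593$ is the site percolation threshold. Almost surely the free cells have a unique infinite component $\Cinf$. Write $\eta=\PP(0\in\Cinf)$. Numerical values of thresholds are estimates and play no role in the proofs.

The start is $s=0$. By symmetry, we take a goal $G=(G_1,G_2)$ with $G_1,G_2\geq0$ and $G_1+G_2=n$. The heuristic is $h(v)=|G-v|_1$, and $\Sol$ is the event that the instance is solvable. A solvable instance involves only finitely many cells in the search.

We use the conventions of \citet{fukunaga2026}. Successors are generated in a fixed order of the four moves. An entry of \Open{} keeps its first-insertion timestamp when its $g$-value improves. Entries of minimum $f$ are \emph{eligible}. An eligible goal is selected at once and does not count as an expansion. The nine \emph{standard strategies} are FIFO, LIFO, and uniform RANDOM selection among eligible states, each used alone, after low-$h$, or after high-$h$.

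Let $X_\tau$ be the number of expansions of strategy $\tau$. Let $X_{\min}$ and $X_{\max}$ be its extremes over all runs on the instance. With $g^*$ the distance from $s$ and $f^*=g^*+h$, let $S_<$ and $S_{\leq}$ be the sets of non-goals with $f^*<C^*$ and $f^*\leq C^*$. Then
\begin{equation}\label{eq:classical}
 \max\{n,|S_<|\}\leq X_{\min}\leq |S_<|+C^*,\qquad
 |S_{\leq}|-3\leq X_{\max}\leq|S_{\leq}|,
\end{equation}
and every high-$h$ strategy attains $X_{\max}$. These facts follow from \citet{dechter1985} and \citet[Proposition~1 and Theorem~3]{fukunaga2026}.

The \emph{level} of a cell is $t(v)=v_1+v_2$, and its \emph{offset} is $x(v)=v_1-v_2$. Right ($+e_1$) and Up ($+e_2$) are \emph{forward} moves, and they lead to the \emph{children} of a cell. The other two moves are \emph{backward}. We write $v\to w$ if a forward path of free cells leads from $v$ to $w$, and $v\leq w$ for the coordinatewise order. Let $J(v,w)$ be the least number of backward moves on a free path from $v$ to $w$, or $\infty$ if there is no path. Since $g^*(v)=t(v)+2J(s,v)$,
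\begin{equation}\label{eq:f}
 f^*(v)=n+2J(s,v)+2(v_1-G_1)_++2(v_2-G_2)_+ .
\end{equation}

\subsection{Goals and asymptotic comparisons}

A statement holds \emph{with high probability} (whp) on events $A_n$ if the probability that $A_n$ occurs and the statement fails tends to zero. We write $Y_n=O_P(r_n)$ on $A_n$ if
\[
 \lim_{M\to\infty}\limsup_{n\to\infty}\PP(A_n,\ |Y_n|>Mr_n)=0,
\]
and define $\Omega_P$, $\Theta_P$, and $o_P$ analogously. Probabilities include the random choices of the strategy. The event $\Sol$ differs from $\{s,G\in\Cinf\}$ by an event of probability $o(1)$. Product measure is mixing, so $\PP(\Sol)\to\eta^2>0$. Conditioning on $\Sol$ therefore does not affect these notions.

A \emph{random goal} is uniform among the $n+1$ choices and independent of the grid. A deterministic sequence of goals has \emph{direction} $u\in[-1,1]$ if $x(G)/n\to u$. In that case $G/n$ tends to $z=(\frac{1+u}2,\frac{1-u}2)$. We realize the random goal as $G_1=\lfloor(n+1)(1+U)/2\rfloor$, with $U$ uniform on $(-1,1)$. By dominated convergence, a whp, $O_P$, or $\Omega_P$ statement that holds for almost every direction also holds for the random goal.

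\subsection{Percolation estimates}

A cell \emph{survives} if an infinite free forward path starts at it. It is \emph{exposed} if an infinite free forward path ends at it. Both events have the same probability $\theta$, which is positive exactly when $p>\pd$.

We use the following results on oriented percolation. See \citet{durrett1984} for the planar theory, and \citet[Theorems~1, 2, 4.3, and~4.9]{hartarsky2022} for the site model. For $p>\pd$ there is an \emph{edge speed} $a=a(p)>0$ such that, whenever $0<b<a<b'$, the following hold for some $c,C>0$.
\begin{enumerate}[label=(P\arabic*),itemsep=0.2em]
\item The probability that a free forward path of $k$ moves starts at $0$, but $0$ does not survive, is at most $Ce^{-ck}$. Given that a finite set $A$ of cells on one level is free, the probability that none of them survives is at most $e^{-c|A|}$.
\item If $|x(v)|\geq b't(v)\geq0$, then $\PP(0\to v)\leq Ce^{-ct(v)}$.
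\item If $|x(v)|\leq bt(v)$, then $\PP(0\text{ survives},\ v\text{ is exposed},\ 0\not\to v)\leq Ce^{-ct(v)}$.
\end{enumerate}
Estimate (P3) is the exponential bound for the coupled region. By reflection, (P1) also applies to exposure. We call $\{|x|<at\}$ the \emph{cone}.

Both $a$ and $\theta$ tend to one as $p\to1$, and $a\to0$ as $p\downarrow\pd$. We set $a=0$ for $p\leq\pd$. Then (P2) holds for all $p$, by monotonicity. Also, $p<1$ implies $a<1$. Indeed, for small $\varepsilon$, the expected number of free forward paths from $0$ with $k$ moves, at most $\varepsilon k$ of them Up, tends to zero. Inside the cone, (P3) and mixing keep connection probabilities bounded away from zero.

We also use the shape theorem for graph distance \citep[Theorem~1.5 and Section~2.1]{drewitz2014} and the law of large numbers for mixing fields.
\begin{enumerate}[label=(P\arabic*),start=4,itemsep=0.2em]
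\item There is a norm $\mu$ such that, almost surely on $\{s\in\Cinf\}$, we have $g^*(v)=\mu(v)+o(|v|_1)$ as $v\to\infty$ in $\Cinf$.
\item Let $Q\subset\mathbb R^2$ be bounded and convex, and let $A$ be an event. The number of cells $v\in nQ$ such that $A$ holds in the grid recentered at $v$ is $(\PP(A)\area(Q)+o_P(1))n^2$.
\end{enumerate}

Put $L=\lceil n^{1/3}\rceil$. For $p>\pd$ and fixed $0<b<a<b'$, a union bound in (P1)--(P3) shows that whp the following hold for all $v,w\in[-2n,2n]^2$ with $t(w-v)\geq L$.
\begin{enumerate}[label=(W\arabic*),itemsep=0.2em]
\item If $v\to w$, then $v$ survives and $w$ is exposed.
\item If $v\to w$, then $|x(w-v)|<b't(w-v)$.
\item If $v$ survives, $w$ is exposed, and $|x(w-v)|\leq bt(w-v)$, then $v\to w$.
\end{enumerate}
Constants $c,C>0$ may change from line to line and never depend on $n$.

\begin{lemma}[Cells on doubly infinite paths]\label{lem:double}
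Let $p>\pd$. For a finite set $I$ of cells on one level, the probability that no cell of $I$ both survives and is exposed is at most $e^{-c|I|}$.
\end{lemma}

\begin{proof}
Let $c_0$ be the constant in (P1), and let $A$ be the set of exposed cells of $I$. Given which cells of $I$ are free, survival is independent of $A$. The probability in question is therefore at most $\EE e^{-c_0|A|}$. Form a set $A'$ by keeping each free cell of $I$ independently with probability $q=1-e^{-c_0}$. Applying (P1) for exposure to $A'$ gives
\[
 \EE e^{-c_0|A|}=\PP(A\cap A'=\emptyset)\leq\EE e^{-c_0|A'|}=(1-pq^2)^{|I|}.\qedhere
\]
\end{proof}

\section{A Phase Transition in Tie-Breaking Sensitivity}\label{sec:law}

By \eqref{eq:classical}, the range of expansion counts is governed by $|S_<|$ and $|S_{\leq}|$. This section determines both to leading order.

\subsection{Backward moves}

For $p>\pd$, define
\[
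 d^+(v)=\min\{J(v,w):w\text{ survives}\},\qquad
 d^-(v)=\min\{J(w,v):w\text{ is exposed}\}.
\]
Almost surely, surviving and exposed cells exist and all lie in $\Cinf$. Hence $d^+$ and $d^-$ are finite exactly on $\Cinf$. Let
\[
 \rho_k=\PP(d^-(0)\leq k),\qquad\text{so that}\qquad
 \rho_{-1}=0,\quad\rho_0=\theta,\quad\rho_k\uparrow\eta.
\]

The first part of the next lemma is the analogue of a theorem of \citet{marchand2002} on first-passage percolation. The second is a form of the bounded fluctuations known inside the cone in that model \citep{newman1995}. We prove both in our setting.

\begin{lemma}[Number of backward moves]\label{lem:back}
Let $G$ have direction $u$.
\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item If $|u|>a$, there is $\delta>0$ such that $J(s,G)>\delta n$ whp.
\item If $|u|<a$, then $J(s,G)=d^+(s)+d^-(G)$ whp on $\Sol$.
\end{enumerate}
\end{lemma}

\begin{proof}
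For (i), assume $u>a$ by symmetry, and choose $a<b'<b''<u$. Let $\ell(v)=\lambda(x(v)-b''t(v))$, where $\lambda>0$ is smaller than the constant $c$ in (P2). Then
\[
 Z=\sum_v\PP(0\to v)e^{\ell(v)}<\infty.
\]
Indeed, level $k$ contributes $k+1$ terms. Each is at most $e^{-\lambda(b''-b')k}$ if $x(v)<b'k$, and at most $Ce^{-(c-\lambda)k}$ otherwise.

A shortest path with $j$ backward moves splits into $j+1$ cell-disjoint forward segments. By the van den Berg--Kesten inequality \citep{grimmett1999}, the probability that disjoint free segments with given endpoints exist is at most the product of their connection probabilities. The increments of $\ell$ along the path sum to $\ell(G)$. Summing over endpoints gives
\[
 \PP(J(s,G)=j)\leq e^{-\ell(G)}Z^{j+1}\bigl(e^{-\ell(e_1)}+e^{-\ell(e_2)}\bigr)^j .
\]
Since $\ell(G)/n\to\lambda(u-b'')>0$, the sum over $j\leq\delta n$ tends to zero for small $\delta$.

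For (ii), choose a cell $w$ attaining $d^+(s)$ as near to $s$ as possible, and a cell $w'$ attaining $d^-(G)$ as near to $G$ as possible. By translation invariance, these two distances and both values $d^+(s),d^-(G)$ are $O_P(1)$. Taking $|u|<b<a$ in (W3) gives $w\to w'$ whp, which proves the upper bound.

In particular, $J(s,G)=O_P(1)$. Whp, a shortest path therefore stays in $[-2n,2n]^2$ and contains a forward segment of at least $L$ moves. By (W1), the first cell of this segment survives and its last cell is exposed. At least $d^+(s)$ backward moves precede the segment, and at least $d^-(G)$ follow it.
\end{proof}

\subsection{Compulsory and optional expansions}

\begin{proposition}[Outside the cone]\label{prop:outside}
Let $G$ have direction $u$ with $|u|>a$. On $\Sol$, both $|S_<|/n^2$ and $|S_{\leq}|/n^2$ converge in probability to
\[
 \eta\cdot\area\{y\in\mathbb R^2:\mu(y)+|z-y|_1<\mu(z)\}>0 .
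\]
\end{proposition}

\begin{proof}
By (P4), $C^*/n\to\mu(z)$ in probability on $\Sol$. Lemma~\ref{lem:back}(i) then gives $\mu(z)>1$. The function $F(y)=\mu(y)+|z-y|_1$ is convex, has bounded sublevel sets, and satisfies $F(0)=1<\mu(z)$. Thus $\{F<\mu(z)\}$ has positive area, and $\{F=\mu(z)\}$ is its boundary, which has area zero.

Every cell of $S_{\leq}$ is within distance $C^*$ of $s$. For each $\varepsilon>0$, (P4) therefore gives, whp on $\Sol$,
\[
 \Cinf\cap n\{F<\mu(z)-\varepsilon\}\subseteq S_<\subseteq S_{\leq}
 \subseteq\Cinf\cap n\{F\leq\mu(z)+\varepsilon\}.
\]
Apply (P5) and let $\varepsilon\to0$.
\end{proof}

For $|u|<a$, define the quadrilateral
\[
 Q=\{y\in\mathbb R^2:y\leq z,\ |x(y)|\leq at(y)\},
\]
shown in Figure~\ref{fig:regions}. Removing two triangles from the rectangle spanned by $0$ and $z$ gives
\[
 \area(Q)=z_1z_2-\frac{1-a}{1+a}\cdot\frac{z_1^2+z_2^2}{2}=\frac{a-u^2}{2(1+a)}>0.
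\]

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[scale=0.95,font=\small]
 \fill[gray!15] (0,0)--(6,1.5)--(6,4)--(1,4)--cycle;
 \fill[gray!50] (0.667,2.667)--(1,4)--(6,4)--cycle;
 \draw (0,0) rectangle (6,4);
 \draw (1,4)--(0,0)--(6,1.5);
 \draw[dashed] (0.667,2.667)--(6,4)--(5.333,1.333);
 \draw[thick] (0,0)--(6,4);
 \node[below left] at (0,0) {$s$};
 \node[above right] at (6,4) {$G$};
 \node at (4.2,1.8) {$nQ$};
 \node at (1.8,3.5) {$nT$};
\end{tikzpicture}
\caption{An exposed goal inside the cone. The final plateau has density $\theta$ in the whole shaded region $nQ$. Asymptotically, only the part between the dashed lines can reach $G$ by forward moves. In Proposition~\ref{prop:fifo}, \LowH{\FIFO} expands the plateau cells of the dark triangle $nT$. The strategy \HLine{} stays near the thick line.}
\label{fig:regions}
\end{figure}

\begin{proposition}[Inside the cone]\label{prop:inside}
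Let $G$ have direction $u$ with $|u|<a$, and put $K=d^-(G)$. On $\Sol$,
\[
 |S_<|=(\rho_{K-1}\area(Q)+o_P(1))n^2,\qquad
 |S_{\leq}|=(\rho_K\area(Q)+o_P(1))n^2.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:back}(ii), whp $C^*=n+2d^+(s)+2K$. Thus $C^*=n+O_P(1)$, and $S_{\leq}\subseteq[-2n,2n]^2$ whp. Fix $y\in[-2,2]^2$ off the boundary of $Q$, and let $v=\lfloor ny\rfloor$.

Suppose that $y\notin Q$. Then $y\not\leq z$, or a coordinate of $y$ is negative, or Lemma~\ref{lem:back}(i) applies with $v$ in place of $G$. In each case \eqref{eq:f} shows that $f^*(v)-n\to\infty$ in probability, so $v\notin S_{\leq}$ whp.

Suppose that $y$ is interior to $Q$. Equation \eqref{eq:f} and Lemma~\ref{lem:back}(ii), applied to $v$, give $f^*(v)-C^*=2(d^-(v)-K)$ whp. Both sides are infinite if $v\notin\Cinf$.

Integrating over $y$ and using bounded convergence, we find that $S_{\leq}$ differs from $\{v\in nQ:d^-(v)\leq K\}$ in $o_P(n^2)$ cells. The same holds for $S_<$ with $K-1$ in place of $K$. Since $K=O_P(1)$, it suffices to apply (P5) to the event $\{d^-(0)\leq k\}$ for each fixed $k$.
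\end{proof}

\subsection{The limit law}

Define
\[
 \Ex=\Sol\cap\{|x(G)|<an\}\cap\{G\text{ is exposed}\}.
\]
For a random goal, mixing gives
\begin{equation}\label{eq:prob}
 \PP(\Ex\mid\Sol)\longrightarrow a\theta/\eta .
\end{equation}
This limit is zero for $p\leq\pd$, is positive for $p>\pd$, and tends to one as $p\to1$. Write $\delta_r$ for the unit mass at $r$.

\begin{theorem}[Limit law of tie-breaking sensitivity]\label{thm:law}
Let $p_c<p<1$, let the goal be random, and condition on $\Sol$.
\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item If $p\leq\pd$, then $X_{\max}/X_{\min}\to1$ in probability.
\item If $p>\pd$, then $X_{\max}/X_{\min}$ converges in distribution on $[1,\infty]$ to
\[
 (1-a)\,\delta_1+\frac{a\theta}{\eta}\,\delta_\infty
 +\frac a\eta\sum_{k\geq1}(\rho_k-\rho_{k-1})\,\delta_{\rho_k/\rho_{k-1}} .
\]
\end{enumerate}
In both cases, $X_{\max}=\Theta_P(n^2)$ on $\Sol$, and $X_{\min}=\Theta_P(n^2)$ on $\Sol\setminus\Ex$.
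\end{theorem}

\begin{proof}
Condition on the direction $U=u$. By (P4), $C^*=O_P(n)$, so \eqref{eq:classical} gives $X_{\min}=|S_<|+O_P(n)$ and $X_{\max}=|S_{\leq}|+O(1)$.

With probability $1-a$ we have $|u|>a$. By Proposition~\ref{prop:outside}, both counts are then quadratic and their ratio tends to one. With probability $a$ we have $|u|<a$. In that case mixing gives $\PP(K=k\mid\Sol)\to(\rho_k-\rho_{k-1})/\eta$. If $K=k\geq1$, Proposition~\ref{prop:inside} makes both counts quadratic, with ratio tending to $\rho_k/\rho_{k-1}$. If $K=0$, the goal is exposed, $X_{\max}$ is quadratic, and $X_{\min}=o_P(n^2)$.
\end{proof}

\section{Quadratic Lower Bounds for Standard and Goal-Blind Strategies}\label{sec:lower}

Theorem~\ref{thm:law} shows that tie-breaking can change the order of the expansion count only on $\Ex$. We now study search on this event, with $p>\pd$.

\subsection{Search on the final plateau}\label{sec:plateau}

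Suppose that $s\in\Cinf$, and put
\[
 d=d^+(s),\qquad B=\{v:J(s,v)<d\},\qquad H=\{v:J(s,v)=d\}.
\]
Let $R=\{s\}$ if $d=0$. Otherwise let $R$ be the set of cells of $H$ adjacent to $B$. None of these sets depends on $n$ or $G$.

No cell of $B$ survives, so induction on $j<d$ shows that $\{v:J(s,v)\leq j\}$ is finite. Thus $B$ and $R$ are finite. Every cell of $H$ is reached from $R$ by a forward path in $H$, namely the part of a shortest path after its last backward move. In particular, some cell of $R$ survives, and $H$ is infinite. A cell of $B\cup H$ on level at most $k$, where $k\geq0$, is within distance $k+O_P(1)$ of $s$.

By Lemma~\ref{lem:back}(ii) and \eqref{eq:f}, the following description holds whp on $\Ex$. We have $C^*=n+2d$ and $S_<=B$, and the final plateau is $\{v\in H:v\leq G\}$. Once $B$ has been expanded, the eligible set is $R$. Each later expansion makes eligible exactly the unexpanded free children that are $\leq G$. When $s\to G$, search has the same form with no compulsory expansions and initial eligible set $\{s\}$.

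Let $D(v)=\{w\leq G:v\to w\}$. Call a selected cell a \emph{record} if its level exceeds that of every previously expanded cell.

\begin{lemma}[Commitment]\label{lem:commit}
Suppose that $v$ is selected on the final plateau just described. Assume that the strategy is low-$h$, or that it is \LIFO{} and $v$ is a record. Then it selects only cells of $D(v)$ until it has selected $G$ or all of $D(v)$ has been expanded.
\end{lemma}

\begin{proof}
Call a cell old if it was eligible when $v$ was selected. As long as only cells of $D(v)$ have been selected since, every eligible cell is old or belongs to $D(v)$. The goal is not old, by goal preference.

If $D(v)$ has an unexpanded cell, the first unexpanded cell $w$ on a forward path from $v$ to it is eligible. Under low-$h$, every old cell has heuristic value at least $h(v)>h(w)$. If $v$ is a record, no cell above its level had been generated when it was selected, so $w$ has a later timestamp than every old cell. In either case, no old cell is selected next.
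\end{proof}

\subsection{The lower bound}

A strategy is \emph{goal-blind} if each choice is a function of $n$, $p$, private random bits, and the search history. The history lists all generations and expansions so far, with the coordinates and the $g$- and $h$-values of the cells. Such a strategy is not given the coordinates of $G$, but it may infer whatever it can from $h$. All nine standard strategies are goal-blind.

\begin{theorem}[Quadratic expansion counts]\label{thm:lower}
Let $\pd<p<1$, and let the goal be random. If $\tau$ is one of the nine standard strategies, or any goal-blind low-$h$ strategy, then $X_\tau=\Theta_P(n^2)$ on $\Ex$.

For \LIFO{} and for every goal-blind low-$h$ strategy, there is a uniform bound: with $c>0$ depending only on $p$,
\begin{equation}\label{eq:blind}
 \limsup_{n\to\infty}\PP\bigl(\Ex,\ X_\tau\leq c\,\varepsilon^2n^2\bigr)\leq2\varepsilon
 \qquad(0<\varepsilon<1).
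\end{equation}
\end{theorem}

The reason for \eqref{eq:blind} is that $h(v)=n-t(v)$ for every $v\leq G$. The heuristic gives no information about the direction of the goal until the search reaches its row or column. By then, a depth-first search has typically left the cone from which the goal can be reached, and has committed to a dead end of quadratic size.

\begin{proof}
Theorem~\ref{thm:law} gives the upper bound for all strategies, and the lower bound for the high-$h$ strategies. We prove \eqref{eq:blind} and then treat FIFO and RANDOM.

\paragraph{A run without a goal.}
Run $\tau$ on the same grid with the same random bits, but with no goal and with heuristic $h_0(v)=n-t(v)$. Stop when it selects a cell on level $n-1$. If a low-$h$ strategy is undefined on some history of this run, extend it by any fixed low-$h$ choice. This \emph{reference run} is independent of $G$. Define the margin
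\[
 m(v)=\min\{G_1-v_1,\,G_2-v_2\}.
\]
Until a cell with $m\leq0$ is expanded, every generated cell is a non-goal with $h=h_0$. The actual run and the reference run agree up to that point.

On $\{s\in\Cinf\}$, the reference run expands $B$ and then selects only cells of $H$. Since $H$ is infinite and has finitely many cells below any level, the run has a record $w_k$ on each level $0\leq k<n$. Lemma~\ref{lem:commit} applies to this run with the same proof, with $D(v)$ replaced by $\{w:v\to w\}$.

\paragraph{Surviving records are frequent.}
Let $\mathcal F_k$ be generated by the random bits and the cells on levels at most $k$. The existence and position of $w_k$ are $\mathcal F_k$-measurable. Let $A_k$ be the event that $w_k$ exists but starts no free forward path of $L$ moves. Then $A_k\in\mathcal F_{k+L}$ and $\PP(A_k\mid\mathcal F_k)\leq1-\theta$. Hence
\[
 \PP\bigl(A_k\cap A_{k+L}\cap\dots\cap A_{k+(L-1)L}\bigr)\leq(1-\theta)^L.
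\]
By a union bound and (W1), whp on $\{s\in\Cinf\}$ every $L^2$ consecutive levels in $[0,n-1]$ contain a surviving record.

List the surviving records as $y_1,y_2,\dots$ in order of level. They lie in $H$. By Lemma~\ref{lem:commit}, every cell selected after $y_i$ is a forward descendant of $y_i$. Thus $y_1\leq y_2\leq\cdots$, and all cells selected from $y_i$ through $y_{i+1}$ are within distance $L^2$ of $y_i$. Whp, all cells selected up to and including $y_1$ are within distance $2L^2$ of $s$. It follows that
\begin{equation}\label{eq:margin}
 0\leq m(y_i)-m(y_{i+1})\leq L^2,\qquad
 m(v)\geq m(y_i)-4L^2\quad\text{for $v$ selected before $y_i$}.
\end{equation}
Recall that $L^2=o(n)$.

\paragraph{A surviving record misses the goal.}
Let $\delta=\varepsilon(1-a)/4$, and let $y^*$ be the first surviving record on a level at least $(1-\varepsilon)n$. At most $\varepsilon n+1$ goals satisfy $y^*\leq G$, and at most $\varepsilon n+2$ satisfy $m(s)\leq2\delta n$. The goal is independent of $y^*$. Outside an event of probability $2\varepsilon+o(1)$, we therefore have $m(y_1)\geq\delta n$ and $m(y^*)<0$.

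Let $y$ be the last surviving record with $m(y)\geq\delta n$. It precedes $y^*$, so $t(G-y)>\varepsilon n$. By \eqref{eq:margin}, $m(y)\leq\delta n+L^2$. Consequently,
\[
 |x(G-y)|=t(G-y)-2m(y)\geq\Bigl(\frac{1+a}2-o(1)\Bigr)t(G-y).
\]
Taking $a<b'<(1+a)/2$ in (W2) gives $y\not\to G$. Again by \eqref{eq:margin}, every cell selected before $y$ has positive margin. The actual run therefore also selects $y$ as a record, and whp on $\Ex$ it does so on the final plateau. By Lemma~\ref{lem:commit}, it expands all of $D(y)$.

\paragraph{The dead end is large.}
By (W3), $D(y)$ contains every exposed cell $v$ with
\[
 L\leq t(v-y)\leq\delta n,\qquad |x(v-y)|\leq\tfrac a2\,t(v-y).
\]
For some $c_1>0$ depending only on $a$, this region contains a square of the fixed grid of mesh $c_1\delta n$. A bounded number of these squares meet $[-2n,2n]^2$. By (P5), whp each of them contains more than $\frac\theta2(c_1\delta n)^2$ exposed cells. This proves \eqref{eq:blind}.

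\paragraph{FIFO.}
Fix a direction with $|u|<a$. Divide search on the final plateau into rounds, each of which ends when all cells eligible at its start have been expanded. During a round, FIFO expands only cells generated before the round. The highest generated level thus rises by at most one per round. The lowest eligible level rises by at least one per completed round.

Both levels are initially $O_P(1)$. At least $n-O_P(1)$ rounds are therefore completed, and afterwards every eligible cell has level at least $n-O_P(1)$. Every unexpanded plateau cell is a forward descendant of an eligible cell, and only $O_P(1)$ cells $v\leq G$ have such a level. Hence $X_{\FIFO}=|S_{\leq}|-O_P(1)$.

\paragraph{RANDOM.}
Again fix a direction with $|u|<a$. Give each plateau cell an independent exponential delay of mean one, and expand it when this delay has elapsed since it became eligible. By memorylessness, this produces RANDOM selection. Unless the search has already stopped, a cell is expanded at the least total delay of a forward plateau path from $R$ to it.

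Let $N=\lfloor n/2\rfloor$. Whp $R$ lies within distance $L$ of $s$, so every path from $R$ to $G$ begins with $N$ non-goal cells. There are at most $|R|2^N$ such initial segments. Each has total delay at most $N/10$ with probability at most $(N/10)^N/N!\leq(e/10)^N$. Whp, the search therefore continues past time $N/10$.

Each plateau cell on a level at most $n/50$ has a plateau path from $R$ with at most $n/40$ cells. By a Chernoff bound and a union bound, whp all these cells are expanded by time $N/10$. Fix a closed square in the interior of $Q\cap\{t\leq1/50\}$. By (W3), applied to a surviving cell of $R$, whp all exposed cells in its $n$-fold dilation lie on the plateau. By (P5), there are $\Omega_P(n^2)$ of them.
\end{proof}

\subsection{An exact constant for low-\texorpdfstring{$h$}{h} with FIFO}

For \LowH{\FIFO} we can identify the expanded region in every direction inside the cone. We do so when the heuristic is exact at the start, so that $X_{\min}=n$.

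\begin{proposition}[Exact leading term]\label{prop:fifo}
Let $G$ have direction $u$ with $|u|<a$, and suppose that Up is generated before Right. On $\{s\to G\}$,
\[
 X_{\LowH{\FIFO}}=\Bigl(\frac{\theta(1-a)(a+u)^2}{8a(1+a)}+o_P(1)\Bigr)n^2 .
\]
\end{proposition}

\begin{proof}
We first show by induction on time that, on each level, the cells of $D(s)$ are expanded in order of increasing offset, with none skipped. Suppose that $w$ is selected on level $k+1$, and let $v$ be the latest cell expanded on level $k$. No cell on level $k+1$ was eligible when $v$ was selected, so all cells now eligible on that level are children of $v$.

Suppose that $w'\in D(s)$ is unexpanded, is on level $k+1$, and has smaller offset than $w$. It has a parent in $D(s)$ of offset at most $x(v)$, so it is eligible by induction. Hence $w'=v+e_2$ and $w=v+e_1$. The neighbors of $w$ other than $v$ are $v+e_1-e_2$, $v+e_1+e_2$, and $v+2e_1$. Every forward path from $s$ to one of them contains $w$, or $w'$, or a cell on level $k$ of larger offset than $v$. None of these cells has been expanded. Thus $w$ was first generated by $v$, and later than $w'$. This contradicts FIFO.

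Let $\xi_k$ be the least offset of a cell $v$ on level $k$ with $s\to v\to G$. By Lemma~\ref{lem:commit}, the search never returns to level $k$ after selecting this cell. For $k<n$, the expanded cells on level $k$ are therefore the cells of $D(s)$ of offset at most $\xi_k$. For $0<r<1$, we have
\[
 \xi_{\lfloor rn\rfloor}/n\longrightarrow\max\{-ar,\ u-a(1-r)\}
\]
in probability on $\{s\to G\}$. The lower bound follows from (W2). For the upper bound, apply Lemma~\ref{lem:double} to an interval of small linear length just above the claimed offset. It contains a cell that survives and is exposed, and (W1) and (W3) connect this cell to both $s$ and $G$.

Integrating as in Proposition~\ref{prop:inside}, the expanded set differs in $o_P(n^2)$ cells from the set of exposed cells of $nT$, where
\[
 T=\{y\in Q:x(y)\leq u-a(1-t(y))\}.
\]
This is a triangle. Its vertices are $z$ and the points of the ray $x=-at$ on levels $\frac{a-u}{2a}$ and $\frac{1-u}{1+a}$. Its area is
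\[
 \frac{a+u}4\Bigl(\frac{1-u}{1+a}-\frac{a-u}{2a}\Bigr)=\frac{(1-a)(a+u)^2}{8a(1+a)},
\]
and (P5) completes the proof.
\end{proof}

For a diagonal goal, this is the fraction $(1-a)/4$ of the plateau. Low-$h$ thus saves a large constant factor when obstacles are sparse, although its count remains quadratic.

\section{Tie-Breaking with Linearly Many Expansions}\label{sec:upper}

Put $u_n=x(G)/n$ and
\[
 \Delta(v)=x(v)-u_nt(v)=\tfrac2n(v_1G_2-v_2G_1).
\]
Then $|\Delta(v)|$ is proportional to the distance from $v$ to the line through $s$ and $G$. The strategy \HLine{} prefers low $h$, then low $|\Delta|$, and resolves any remaining ties arbitrarily. It has no parameters and needs one cross product per generated state.

\subsection{Paths that stay near the line}

Fix a direction with $|u|<a$. Let $\gamma=(a-|u|)/4$ and $b=|u|+3\gamma<a$, and take $n$ large enough that $|u_n|\leq|u|+\gamma$.

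Call a free forward path to $G$ \emph{greedy} if each move minimizes $|\Delta|$ among the children $v$ with $v\to G$. Let $\Gamma_w$ be the set of cells on greedy paths from $w$.

\begin{lemma}[Deviation of greedy paths]\label{lem:greedy}
For each fixed cell $w$ there are $c,C>0$ such that, for all large $n$ and all cells $v$,
\[
 \PP(v\in\Gamma_w,\ G\text{ is exposed})\leq Ce^{-c|\Delta(v)|}.
\]
\end{lemma}

\begin{proof}
Let $r_0=1+2|w|_1$, so that $r_0\geq\max\{1,|\Delta(w)|\}$. By symmetry, and by enlarging $C$, we may assume that $\Delta(v)$ is large and positive. We may also assume $t(v)\leq n$.

Suppose that $v$ lies on a greedy path $\pi$ from $w$. Consider the maximal stretch of $\pi$ ending at $v$ on which $\Delta>r_0$, and let $q$ be its first cell. A move changes $\Delta$ by less than two. Hence $r_0<\Delta(q)<r_0+2$, and
\[
 i:=t(v)-t(q)\geq(\Delta(v)-r_0-2)/2.
\]
The values of $\Delta$ on a level are spaced two apart, so $i$ determines $q$.

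Throughout the stretch, the Up child has smaller $|\Delta|$ than the Right child. Thus $\pi$ moves Up whenever that child reaches $G$. No free forward path from $q$ to $G$ can have smaller offset than $\pi$ on a level of the stretch. At the first such level, it would have moved Up from a cell at which $\pi$ moved Right. In particular, with $j=\lfloor i/2\rfloor$, the set
\[
 I=\{y:t(y)=t(q)+j,\ -\gamma j\leq\Delta(y)\leq0\}
\]
contains no cell $y$ with $q\to y\to G$.

We bound the probability of this for fixed $i$, and hence for fixed $q$ and $I$. Since $\Delta(v)$ is large, $\gamma j\geq r_0+2$. Every $y\in I$ satisfies $t(G-y)\geq j$ and
\[
 |x(y-q)|=|u_nj+\Delta(y)-\Delta(q)|\leq bj,\qquad
 |x(G-y)|=|u_nt(G-y)-\Delta(y)|\leq bt(G-y).
\]
If $G$ is exposed, one of three events must therefore occur:
\begin{itemize}[itemsep=0.1em]
\item a free forward path of $j$ moves starts at $q$, but $q$ does not survive;
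\item no cell of $I$ both survives and is exposed;
\item the event in (P3) occurs for a pair $(q,y)$ or $(y,G)$ with $y\in I$.
\end{itemize}
Since $|I|=\gamma j/2+O(1)$, estimates (P1) and (P3) and Lemma~\ref{lem:double} bound their total probability by $Ce^{-ci}$. Summing over $i$ proves the lemma.
\end{proof}

Let $Y_v=|D(v)|$ if $G$ is exposed and $v\not\to G$, and let $Y_v=0$ otherwise.

\begin{lemma}[Size of dead ends]\label{lem:dead}
For all large $n$ and all cells $v$, we have $\EE Y_v^2\leq C(1+|\Delta(v)|)^4$.
\end{lemma}

\begin{proof}
We may assume $v\leq G$. With $k=t(G-v)$, we have $|D(v)|\leq(k+1)^2$, which suffices if $|\Delta(v)|>\gamma k$. Otherwise $|x(G-v)|\leq bk$. By (P3), the event that $v$ survives then contributes at most $C(k+1)^4e^{-ck}$, which is bounded. If $v$ does not survive, then $|D(v)|\leq(M+1)^2$, where $M$ is the length of its longest free forward path. By (P1), this also contributes a bounded amount.
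\end{proof}

\subsection{The expansion bound}

\begin{theorem}[Linear expansion count]\label{thm:line}
Let $\pd<p<1$. If the goal is random, or has a direction $u$ with $|u|<a$, then
\[
 X_{\HLine}=\Theta_P(n)\quad\text{on }\Ex .
\]
For such a direction, we also have $\EE[X_{\HLine}\mid s\to G]=O(n)$.
\end{theorem}

\begin{proof}
Every run makes at least $n$ expansions. For the upper bound, it suffices to consider a fixed direction. Define
\[
 N_w=\mathbf 1\{G\text{ is exposed}\}\sum_{v\in\Gamma_w}(1+Y_{v+e_1}+Y_{v+e_2}).
\]
For fixed $w$, the Cauchy--Schwarz inequality and Lemmas~\ref{lem:greedy} and~\ref{lem:dead} give
\begin{equation}\label{eq:N}
 \EE N_w\leq C\sum_{v:\ t(w)\leq t(v)\leq n}e^{-c|\Delta(v)|}(1+|\Delta(v)|)^2=O(n),
\end{equation}
because each level contributes a bounded amount.

Suppose that $G$ is exposed and that \HLine{} selects a non-goal plateau cell $v$ with $v\to G$. No child of $v$ that reaches $G$ has been expanded yet. Otherwise, the first unexpanded cell on its forward path to $G$ would be eligible and would have smaller $h$ than $v$.

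After $v$ is expanded, the eligible cells of least $h$ are therefore children of $v$, and they include every child that reaches $G$. The strategy selects one of least $|\Delta|$, say $v'$. If $v'\to G$, this is a greedy move. If not, Lemma~\ref{lem:commit} shows that the strategy finishes $D(v')$ in at most $Y_{v'}$ expansions. It then selects the other child, which is again a greedy move. By induction, once the strategy selects a plateau cell $w$ with $w\to G$, at most $N_w$ expansions remain.

By (W3), whp on $\Ex$ every surviving cell of $R$ reaches $G$. Until such a cell is selected, all expanded cells lie in $B$ or are forward descendants of non-surviving cells of $R$. These form a finite set that does not depend on $n$. Hence, whp on $\Ex$,
\[
 X_{\HLine}\leq O_P(1)+\max_{w\in R}N_w .
\]
Outside an event of arbitrarily small probability, $R$ lies in a fixed finite box. Markov's inequality and \eqref{eq:N}, summed over that box, give $X_{\HLine}=O_P(n)$.

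Finally, suppose that $s\to G$. Then $X_{\HLine}\leq(n+1)^2$, and $X_{\HLine}\leq N_s$ if $G$ is exposed. By (P1), the probability that $s\to G$ and $G$ is not exposed is exponentially small. By (P3) and mixing, $\PP(s\to G)\geq\theta^2-o(1)$. The bound on the conditional expectation follows.
\end{proof}

\begin{corollary}[Comparison with the best tie-breaker]\label{cor:best}
Let $p_c<p<1$, and let the goal be random. On $\Sol$, we have $X_{\HLine}/X_{\min}=O_P(1)$. If $p>\pd$, every strategy $\tau$ of Theorem~\ref{thm:lower} has $X_\tau/X_{\min}=\Theta_P(n)$ on $\Ex$.
\end{corollary}

\begin{proof}
On $\Sol\setminus\Ex$, use Theorem~\ref{thm:law}. On $\Ex$, use $n\leq X_{\min}\leq X_{\HLine}$ together with Theorems~\ref{thm:lower} and~\ref{thm:line}.
\end{proof}

\subsection{The cost of insisting on low \texorpdfstring{$h$}{h}}

The strategy \HLine{} is low-$h$ but not goal-blind. The other combination is also enough for a linear count.

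\begin{corollary}[A goal-blind linear strategy]\label{cor:blind}
There is a deterministic goal-blind strategy that, under the assumptions of Theorem~\ref{thm:line}, makes $\Theta_P(n)$ expansions on $\Ex$.
\end{corollary}

\begin{proof}
Let \HLine{} resolve its remaining ties by FIFO. The new strategy has two phases. In the first, it prefers low $h$, then low $|x|$, then FIFO. This phase ends when the search stops or generates a cell whose heuristic value differs from $n-t$. That cell is a child $v+e_i$ of an expanded cell $v$ with $v_i=G_i$, so it reveals $G$.

In the second phase, the strategy simulates \HLine{} from the start. It expands each cell selected by the simulation that has not already been expanded. Such a cell is eligible, because its parent in the simulation and all cells of smaller $f^*$ have been expanded. This phase costs at most $X_{\HLine}$ expansions.

The first phase expands only non-goals $v\leq G$. Its expansions form a prefix of those of \HLine{} for the goal $G'=(2n,2n)$, whose heuristic equals $h+3n$ on $\{v\leq G\}$. Let $A$ be the event that the first phase makes more than $Mn$ expansions. For fixed $G$, it depends only on levels at most $n$. It is thus independent of the event that a free forward path of $n$ moves ends at $G'$, which has probability at least $\theta$. On the intersection, whp $s\in\Cinf$ and $G'$ is exposed. Therefore
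\[
 \theta\,\PP(A)\leq\PP(\mathcal E'_{4n},\ X'_{\HLine}>Mn)+o(1),
\]
where primes refer to the goal $G'$. Theorem~\ref{thm:line} with $u=0$ completes the proof.
\end{proof}

\paragraph{Scope of the guarantees.}
The random goal is needed in the general lower bound \eqref{eq:blind}. The low-$h$ rule that always steers toward the diagonal is goal-blind, and Theorem~\ref{thm:line} applies to it when the goal is exactly diagonal. The restriction to $\Ex$ is needed in Theorem~\ref{thm:line}, since off this event every strategy is quadratic for a random goal. All constants may depend on $p$, and we make no claim about the two directions on the boundary of the cone.

\section{Related Work}\label{sec:related}

\paragraph{Tie-breaking in \astar{}.}
\citet{asai2017} compare tie-breaking strategies experimentally in planning. \citet{correa2018} obtain an expansion-optimal rule from a perfect cost-adapted heuristic. The closest work is that of \citet{fukunaga2026}, whose model and high-$h$ theorem we use. Its grid family has linear and quadratic counts, and on each member one standard strategy is optimal. In our setting, a gap of the same order appears on random instances and against all nine strategies at once. That paper also proves that low-$h$ is optimal once the search has entered a region near the goal where $h$ is perfect. The expansions counted in \eqref{eq:blind} occur much earlier, at heuristic values of order $n$.

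\paragraph{The cross-product rule.}
Breaking ties toward the straight line is a known programming technique, described by \citet{patel}. Our contribution is its analysis. We know of no earlier expansion guarantee for it among random obstacles.

\paragraph{Average-case search.}
\citet{karp1983} analyze search in trees with random costs, and \citet{sedgewick1986} analyze the Euclidean heuristic on random geometric instances. \citet{asai2026} studies the expected behavior of greedy best-first search with a noisy heuristic. \citet{angel2008} find a path in a supercritically percolated grid with $O(n)$ expected local probes, by searching around successive points of a fixed route. Their path need not be shortest, and their search is not restricted to states of minimum $f$.

\paragraph{Percolation.}
Inside the cone, Manhattan distance is asymptotically exact. This is the flat edge of the limit shape, found by \citet{durrett1981}, located by \citet{marchand2002}, and studied for graph distance in percolation by \citet{garet2004}. Theorem~\ref{thm:law} identifies the flat edge, up to its endpoints, as the set of directions in which tie-breaking can affect the leading term. Our greedy paths are related to the directed walks on the backbone of an oriented cluster studied by \citet{birkner2013}. Those walks choose surviving children at random, whereas ours are steered toward a line and must end at a given cell.

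\section{Discussion and Conclusions}\label{sec:conclusion}

Table~\ref{tab:summary} collects the results for four-neighbor grids with independent obstacles, Manhattan distance, and a random goal.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lcccc@{}}
\toprule
Goal & Limiting probability & $X_{\min}$ and \HLine{} & Nine standard & $X_{\max}/X_{\min}$\\
\midrule
Outside the cone & $1-a$ & $\Theta(n^2)$ & $\Theta(n^2)$ & $1+o(1)$\\
Inside, not exposed & $a(1-\theta/\eta)$ & $\Theta(n^2)$ & $\Theta(n^2)$ & $\rho_K/\rho_{K-1}+o(1)$\\
Inside, exposed & $a\theta/\eta$ & $\Theta(n)$ & $\Theta(n^2)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\caption{Expansion counts in probability, conditional on solvability, for fixed $p_c<p<1$. When $p\leq\pd$, the first row has probability one.}
\label{tab:summary}
\end{table}

In this model, the oriented percolation threshold and the direction of the goal decide whether tie-breaking matters to leading order. Where it can change the order of the expansion count, every standard strategy has the worst possible order, and \HLine{} has the best.

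Two extensions remain open. The first is to eight-neighbor grids with octile distance, and to higher dimensions, where the planarity used in Lemma~\ref{lem:greedy} is unavailable. The second concerns domain-independent search. Corollary~\ref{cor:blind} uses cell coordinates, and it would be useful to know whether a natural rule based only on heuristic values and the search graph can achieve a near-linear count.

\end{document}
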